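# The Cost of Certifying Global Optimality in Concave Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under standard conditions on a high dimensional design, the global minimizer of a concave penalized least squares criterion can be reached by local descent from the Lasso. Solvers that must prove optimality for the data at hand use branching and convex relaxation instead. We show that proofs based on coordinate branching and semidefinite relaxation are exponentially long. The result covers every well-conditioned Gaussian design with $n^5\le p\le \exp(n^{1/3})$, and the $\ell_0$, SCAD, MCP, capped-$\ell_1$ and bridge penalties at the usual level. A tree with $e^{cn}$ leaves, each carrying a relaxation of size $e^{cn}$, cannot exclude that a sparse model fits almost all of the noise. Both exponents have the optimal order. The tree may depend on the data in any way, and the relaxations may be adapted to the data as well. For bounded penalties and trees with $\exp(cn/\ln p)$ leaves, each relaxation may use $cnp/\ln p$ bits of information about the data, whereas $O(np\ln p)$ bits remove the obstruction. No complexity-theoretic assumption is used.

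## 1 Introduction

Consider the linear model
$$y=X\beta+\varepsilon,$$
with an $n\times p$ design $X$, noise $\varepsilon\sim N(0,\sigma^2I_n)$, and a coefficient vector $\beta$ with $s$ nonzero entries. Concave regularization estimates $\beta$ by a global minimizer of
$$L_\lambda(b)=\frac1{2n}\|y-Xb\|^2+\sum_{j=1}^p\rho(b_j;\lambda).\tag{1}$$

Zhang and Zhang [23] asked whether one should be content with particular local solutions of (1), or should try to solve it globally. They showed that the two goals coincide under $\ell_2$ regularity conditions: for suitable penalties, the global solution is the unique sparse local solution, and descent from the Lasso finds it. Their argument rests on sparse eigenvalue bounds and on *null consistency*, which says that zero minimizes (1) when the response is pure noise. Both conditions concern all sparse models at once.

This leaves open whether global optimality can be *proved* for a given data set. Such a proof is what a global solver offers beyond local descent. It is built by splitting the parameter space and bounding (1) from below on each piece with a convex relaxation.

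We determine the cost of these proofs when $p\gg n$. A lower bound within a constant factor of the optimum requires size $e^{\Theta(n)}$, the same order in the exponent as an exhaustive search. This is so even when $\beta=0$ and the predictors are independent. Hence there is an exponential gap between attaining and certifying the global solution, in the setting where the statistical theory is most favorable.

## 2 Survey of Existing Results on Global Optimality

### 2.1 Terminologies

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\rho(b;\lambda)\|_1$ for the penalty in (1). For a random variable, $\|\cdot\|_2$ and $\|\cdot\|_4$ are its $L^2$ and $L^4$ norms. The indicator vector of a set $J$ is $1_J$. For a vector $b$ and a symmetric matrix $Y$ indexed by $0,\dots,p$, put
$$Y(b)=\binom1b\binom1b^{\!\top},\qquad \ell(Y)=\frac1{2n}\operatorname{tr}\{(y,-X)\,Y\,(y,-X)^\top\}.$$
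Then $L_\lambda(b)$ is the linear function $\ell(Y)+u$ evaluated at $(Y,u)=(Y(b),\|\rho(b;\lambda)\|_1)$.

**Definition 1.**

(a) A *relaxation of size $r$* is a set $K=\{\pi(V):V\in\mathcal A,\ V\succeq0\}$ of pairs $(Y,u)$. Here $\mathcal A$ is an affine space of symmetric $r\times r$ matrices and $\pi$ is affine. Its *value* is $\inf_K\{\ell(Y)+u\}$. It is *valid* for $P\subseteq\mathbb R^p$ if it contains $(Y(b),\|\rho(b;\lambda)\|_1)$ for all $b\in P$.

(b) A *cell* is a nonempty product set $P=P_1\times\dots\times P_p$. A *bounding rule* $\mathsf K$ assigns a valid relaxation $\mathsf K(P)$ to each cell, with $\mathsf K(P)\subseteq\mathsf K(P')$ whenever $P\subseteq P'$. A *library* $\mathcal K$ is a finite set of bounding rules. It is fixed before the data are drawn, but may depend on all model parameters, including $\beta$.

(c) A *branching tree* is a finite binary tree of cells with root $\mathbb R^p$. The children of a node $P$ arise by choosing a coordinate $j$, writing $P_j=P_j'\cup P_j''$, and replacing $P_j$ by $P_j'$ and by $P_j''$.

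(d) A *certificate* is a branching tree together with a choice of a rule $\mathsf K\in\mathcal K$ at each leaf $P$. Its *bound* is the smallest value of the relaxations $\mathsf K(P)$. The tree and the choices may depend on the data in any way.

The bound of a certificate never exceeds $\min_bL_\lambda(b)$. We measure a certificate by its number $M$ of leaves, the largest size $r$ of a relaxation in the library, and $\ln|\mathcal K|$.

**Remark 1.** Part (a) includes linear and second order cone relaxations and the moment hierarchy, with any auxiliary variables. Part (c) includes branching on $\{b_j=0\}$ and splitting of intervals. A solver that uses one monotone family of relaxations has $|\mathcal K|=1$.

A single relaxation $K$ also defines a rule: use $K$ on the cells where it is valid, and elsewhere use the whole space, which has size $O(p^2)$. Thus any relaxation that is specified by $B$ bits computed from the data is covered, with $|\mathcal K|=2^B$. The cost of computing these bits, and of proving that the relaxation is valid, is not charged.

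### 2.2 Previous Results

The theory of [23] was followed by guarantees for particular local algorithms [10, 22] and by conditions under which a constrained version of (1) has a unique stationary point [18]. These results assume regularity of the design and do not verify it.

Global solvers have been developed for subset selection [3, 12] and for folded concave penalties [17]. It has been observed that they find the solution long before they can prove it optimal [3, 11]. This has motivated stronger relaxations, including perspective [9, 20], rank-one [1] and other semidefinite formulations [6].

For the related task of certifying the restricted isometry property of a random matrix, Wang, Berthet and Plan [21] gave a conditional hardness result. Ding, Kunisky, Wein and Bandeira [8] gave low-degree evidence that sparsity $k$ requires time $p^{\tilde\Omega(k^2/n)}$. They plant a sparse vector near the kernel of the design, and we use the same kind of planted law.

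Lee, Raghavendra and Steurer [15] proved the first superpolynomial size lower bounds for general semidefinite relaxations. Exponential bounds have recently been obtained for matching [19] and for constraint satisfaction and other combinatorial problems [14, 24]. Those bounds concern one formulation that is fixed before the instance is seen. To our knowledge, no earlier result covers a statistical instance of (1) with relaxations and branching chosen from the data.

Our Lemma 2 is a lifting result in the line of [14, 15, 24]. We prove the form that we need and claim no priority for lifting itself. The use of a pseudo-density and of random restrictions comes from [15]. Building the pseudo-density from a planted law is the pseudo-calibration of [2], and averaging a certificate over subsamples appears in [13]. The rescaling of matrix factors follows [4], and counting leaves through a hard subproblem is classical [5].

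## 3 High-Level Description of Main Results

Theorem 1 shows that every small certificate has a leaf whose relaxation fits nearly all of the noise while paying for only $2k$ extra variables. Theorem 2 applies this with $k$ a small multiple of $n/\ln p$, for which a concave penalty charges almost nothing. The bound of the certificate is then a small fraction of the optimum. Theorem 3 shows that enlarging any one of the three resources removes the obstruction.

For a bounded penalty and $s\ln p=o(n)$, the thresholds for a bound of order $\sigma^2$ are as follows. In each row, the other resources are $M=1$, $r$ polynomial in $p$, and $|\mathcal K|=1$.

| Resource | Not enough | Enough |
|---|---|---|
| $\ln M$ | $o(n)$ | $n$ |
| $\ln r$ | $o(n)$ | $2n$ |
| $\ln\lvert\mathcal K\rvert$ | $o(np/\ln p)$ | $2np\ln p$ |

The proof has three parts. First, the average of many columns that are positively correlated with $\varepsilon$ is nearly parallel to $\varepsilon$. A suitably scaled sum of $k$ such columns, drawn at random, therefore has the right mean, but it has a large variance. With *signed* weights on the sparse vectors this variance can be cancelled, and a small semidefinite program cannot detect that some weights are negative.

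Second, we show that the signed covariance matrix is spread evenly, with operator norm of the same order as its average diagonal entry. The fit is consequently stable under large perturbations of the design in Frobenius norm (Proposition 1). Gaussian concentration then improves a failure probability of $1/2$ to one as small as $\exp(-cnp/\ln p)$. This is the main new step, and it permits a union bound over all cells and rules that a solver could select from the data.

Third, a tree with few leaves has a leaf in which half of the relevant coordinates remain free.

## 4 Technical Statements of the Main Results

### 4.1 General Assumptions and Definitions

We use the Gaussian ensembles through which $\ell_2$ regularity is defined in [23].

**Assumption 1.** The matrix $Z$ has independent $N(0,\Sigma)$ rows and is independent of $\varepsilon$. The matrix $\Sigma$ has unit diagonal and condition number at most a constant $u_0$. The columns of $X$ are $x_j=\sqrt n\,z_j/\|z_j\|$. Moreover, $s\le n$ and $n^5\le p\le\exp(n^{1/3})$.

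The eigenvalues of $\Sigma$ then lie in $[1/u_0,u_0]$.

**Assumption 2.** We have $\lambda=A_0\sigma\sqrt{(\ln p)/n}$ for a constant $A_0\ge1$, and $\rho(t;\lambda)=\lambda^2\rho_1(|t|/\lambda)$. The function $\rho_1$ is fixed and nondecreasing, with $\rho_1(0)=0$, $\rho_1(x)\ge\min(x,1)/2$, and $\rho_1(x)/x\to0$ as $x\to\infty$.

Assumption 2 holds for the $\ell_0$, SCAD, MCP, capped-$\ell_1$ and bridge penalties as normalized in [23]. All but the last have bounded $\rho_1$. The limit condition excludes the Lasso, for which (1) is convex.

### 4.2 Stable Feasible Points of a Small Relaxation

Let $N=\lceil p^{2/3}\rceil$ and $q=kN$, and index $\mathbb R^q$ by $[k]\times[N]$. For $a\in[N]^k$, let $v(a)$ be the indicator of $\{(i,a_i):i\le k\}$. The average of these vectors is $\bar v=(1/N,\dots,1/N)^\top$.

Given positive semidefinite matrices $V(a)$, call real weights $\mu(a)$ *admissible* if
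$$\sum_a\mu(a)=1,\qquad\sum_a\mu(a)V(a)\succeq0,\qquad\sum_a\mu(a)Y(v(a))\succeq0.$$
The weights may be negative. By the last condition, $|F|_\mu=\{\sum_a\mu(a)\|F(v(a))\|^2\}^{1/2}$ is a seminorm on affine maps $F$.

**Proposition 1.** *Let $n$ exceed an absolute constant, $p\ge n^5$, and $\sqrt n\le k\le n/\ln p$. Let $V(a)\succeq0$ be any $r\times r$ matrices with $\ln r\le10^{-6}k^2(\ln p)^2/n$. There is a function $d\ge0$ on $\mathbb R^{n\times q}$ with the following properties.*

*(i) It is $1$-Lipschitz in Frobenius norm, and $Ed(W)^2\le2$ for a standard Gaussian matrix $W$.*

*(ii) For every $G\in\mathbb R^{n\times q}$ there are admissible weights with*
$$|G(v-\bar v)|_\mu^2\le3+44\,d(G)^2/N.$$

For comparison, uniform weights give about $nk$ when $G$ is standard Gaussian.

### 4.3 Lower Bounds for Certificates

**Theorem 1.** *Suppose Assumption 1 holds, and let $\rho\ge0$ be any penalty with $\rho(0;\lambda)=0$. Fix $\delta\in(0,1)$, and put $c=10^{-6}\delta/u_0$ and $h_0=1000u_0/\delta^2$. Let the integer $k$ and the number $h$ satisfy $\sqrt n\le k\le n/\ln p$ and $h_0\le h\le(\ln p)/10$. Set $t=\sigma\sqrt{n/h}\,/k$, and suppose that*
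$$\ln r\le c\,\frac{k^2(\ln p)^2}{n},\qquad \ln M\le c\,\frac{hk^2\ln p}{n},\qquad \ln|\mathcal K|\le c\,hk\,pe^{-h}.\tag{2}$$
*For $n\ge n_0(\delta,u_0)$, the following holds with probability at least $1-\delta$. Every certificate with at most $M$ leaves has a leaf whose relaxation contains a point $(Y,u)$ with $Y\succeq0$ and*
$$\ell(Y)\le\delta\sigma^2,\qquad u\le\|\rho(\beta;\lambda)\|_1+2k\rho(t;\lambda).$$

**Remark 2.** The proof uses validity only at vectors $\beta+t1_J$ with $|J|\le2k$ and $J\cap\operatorname{supp}(\beta)=\emptyset$. The solver may therefore be given the constraint $\|b\|_0\le s+2k$ and any box constraint $\|b\|_\infty\le B$ with $B\ge\max(\|\beta\|_\infty,t)$. With $\rho=0$ and $h=(\ln p)/10$, the theorem applies to best subset selection with $s+2k$ variables. The required size is superpolynomial in $p$ already at $k=\lceil\sqrt n\rceil$.

Our main result is the following specialization to concave regularization.

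**Theorem 2.** *Suppose Assumptions 1 and 2 hold. For every $\delta\in(0,1)$ there is $c'=c'(\delta,u_0,A_0,\rho_1)>0$ with the following property. Assume that either*

*(i) $\ln r\le c'n$, $\ \ln M\le c'n$ and $\ln|\mathcal K|\le c'np^{9/10}$; or*

*(ii) $\rho_1$ is bounded, $\ln r\le c'n$, $\ \ln M\le c'n/\ln p$ and $\ln|\mathcal K|\le c'np/\ln p$.*

*Then for large $n$, with probability at least $1-\delta$, the bound of every certificate with at most $M$ leaves is at most $\|\rho(\beta;\lambda)\|_1+\delta\sigma^2$.*

For $\beta=0$, null consistency asserts that $\min_bL_\lambda(b)=\|\varepsilon\|^2/(2n)\approx\sigma^2/2$. By Theorem 2, not even a fixed fraction of this value has a subexponential certificate. There is also a consequence for estimators defined by relaxations.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $\rho_1$ is bounded, and $s\ln p=o(n)$. Let $K\subseteq\{Y\succeq0,\ Y_{00}=1,\ u\ge0\}$ be a relaxation of size $e^{o(n)}$ that is valid for $\mathbb R^p$ and is selected using $o(np/\ln p)$ bits computed from the data. If $(Y,u)\in K$ is optimal up to $o(\sigma^2)$, then $\bar b=(Y_{01},\dots,Y_{0p})^\top$ satisfies*
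$$\|X\bar b-X\beta\|^2/n=(1+o_P(1))\,\sigma^2 .$$

In contrast, for large $A_0$ the global solution of (1) has prediction error $O_P(\sigma^2s(\ln p)/n)$ [23].

### 4.4 Matching Upper Bounds

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $s\ln p=o(n)$. Put $c_0=1/(2000u_0)$. With probability tending to one, $\min_bL_\lambda(b)\ge c_0\sigma^2$. For each budget below there is a library which, with probability tending to one, admits a certificate with bound at least $c_0\sigma^2/10$:*

*(a) $M\le e^n$, $\ r=O(p)$, $\ |\mathcal K|=1$;*

*(b) $M=1$, $\ r\le e^{2n}$, $\ |\mathcal K|=1$;*

*(c) $M=1$, $\ r=O(p^2)$, $\ \ln|\mathcal K|\le2np\ln p$.*

**Remark 3.** Part (c) shows that some restriction on the library is necessary. Our lower bounds do not cover branching on general linear forms, or feasible sets that encode all of $X$, such as formulations through optimality conditions [17]. They make no claim about arbitrary algorithms. The exponent in $p\ge n^5$ has not been optimized, and the range $n<p<n^5$ remains open.

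## 5 Technical Proofs

We use three standard Gaussian facts; see [7, 16] for the first two.

- **(G1)** A $B$-Lipschitz function of a standard Gaussian vector exceeds its mean by $B\sqrt{2x}$ with probability at most $e^{-x}$. The distance to a set of measure at least $1/2$ exceeds $x$ with probability at most $e^{-x^2/2}$.
- **(G2)** The largest singular value of a standard Gaussian $n\times m$ matrix is at most $\sqrt n+\sqrt m+x$. For $m\le n$, the smallest is at least $\sqrt n-\sqrt m-x$. Each bound fails with probability at most $e^{-x^2/2}$.
- **(G3)** (Mehler's formula.) If two jointly Gaussian standard vectors have cross-covariance $\varrho I$, conditional expectation multiplies Hermite polynomials of degree $l$ by $\varrho^l$.

A function $g$ of independent variables has the orthogonal Hoeffding decomposition
$$g=\sum_Cg_C,\qquad g_C=\sum_{C'\subseteq C}(-1)^{|C\setminus C'|}E[g\mid x_{C'}].$$
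Each variable below is a vector in $\mathbb R^n$. The matrix $W$ has independent standard Gaussian columns $w_{i,j}$, $(i,j)\in[k]\times[N]$, and $W_a=(w_{1,a_1},\dots,w_{k,a_k})$. We call $\{i\}\times[N]$ the $i$th block. The symbol $E_a$ denotes the uniform average over $a\in[N]^k$.

We begin with three lemmas.

**Lemma 1.** $\|g\|_4^2\le\sum_C4^{|C|}\|g_C\|_4^2$.

*Proof.* Let $g_0$ be $g$ with one variable integrated out, and let $g_1=g-g_0$. Since $Eg_0^3g_1=0$ and $4g_0g_1^3\le2g_0^2g_1^2+2g_1^4$,
$$Eg^4\le Eg_0^4+8Eg_0^2g_1^2+3Eg_1^4\le(\|g_0\|_4^2+4\|g_1\|_4^2)^2.$$
Apply this to each variable in turn. ∎

**Lemma 2.** *Let $1\le D\le k$, and let $\psi$ be a square integrable function of $k$ independent standard Gaussian vectors. Suppose that $E\psi g^2\ge0$ whenever $g$ is a finite sum of bounded functions of at most $D$ of these vectors. Let $V(a)$ and $Q(W)$ be positive semidefinite matrices of trace at most one. If $m,T$ are positive integers with $mT<N$, then*
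$$E\,E_a\big[\psi(W_a)\operatorname{tr}\{Q(W)V(a)\}\big]\ge-\|\psi\|_2\big\{4(2ek/D)^D(m+1)^{-D/2}+4^{-T}\big\}.$$

*Proof.* Order each block uniformly at random, independently of everything else. Let $a_i$ be the first index in block $i$, and let $I_l$ consist of the first $N-ml$ indices of every block. Put $R_0=Q(W)$. For $l=1,\dots,T$, obtain $\bar R_l$ from $R_{l-1}$ by integrating out the columns in $I_{l-1}\setminus I_l$, and set
$$R_l=\bar R_l-4^{l-1}\bar R_l^2 .$$
The map $x\mapsto x-4^{l-1}x^2$ sends $[0,4^{1-l}]$ into $[0,4^{-l}]$. By induction, $0\preceq R_l\preceq4^{-l}I$ and $\operatorname{tr}R_l\le1$, so that $\|R_l\|_F^2\le4^{-l}$. The matrix $R_l$ depends only on the sets $I_0,\dots,I_l$ and on the columns in $I_l$.

Write $\mathcal L(R)=E[\psi(W_a)\operatorname{tr}\{RV(a)\}]$, where the expectation includes the orderings. The columns of $W_a$ are never integrated out, so $\mathcal L(R_{l-1})=\mathcal L(\bar R_l)$. Hence
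$$\mathcal L(Q)=\sum_{l=1}^T4^{l-1}\mathcal L(\bar R_l^2)+\mathcal L(R_T),\qquad|\mathcal L(R_T)|\le4^{-T}\|\psi\|_2.\tag{3}$$

Fix $l$. With the orderings and the other columns held fixed, decompose $\bar R_l$ in the $k$ variables $W_a$. Write $\bar R_l=A+B$, where $A$ collects the components of order at most $D$. The formula for these components gives $\|A\|\le4^{1-l}H$ with $H=(2ek/D)^D$. We claim that
$$E\|B\|_F^2\le(m+1)^{-D}4^{1-l}.\tag{4}$$

To see this, condition on $I_0,\dots,I_{l-1}$ and decompose $R_{l-1}$ in all the columns of $I_{l-1}$. The component indexed by $J$ belongs to $B$ exactly when $J$ avoids the removed indices and contains more than $D$ selected indices. In each block, the selected index and the $m$ removed indices form a uniformly random tuple of $m+1$ distinct elements. Let $\pi_i$ be the probability that none of these lies in $J$, and $\pi_i'$ the probability that only the selected one does. By symmetry, $\pi_i+(m+1)\pi_i'\le1$. Independence across blocks gives
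$$E\big[(m+1)^{\#\{i:(i,a_i)\in J\}}\,1\{J\subseteq I_l\}\big]=\prod_i\{\pi_i+(m+1)\pi_i'\}\le1.$$
Thus each component belongs to $B$ with probability at most $(m+1)^{-D}$. Orthogonality proves (4).

Since $\operatorname{tr}\{A^2V(a)\}=\|AV(a)^{1/2}\|_F^2$, the hypothesis on $\psi$ gives $\mathcal L(A^2)\ge0$. The matrix $\bar R_l^2-A^2=\bar R_lB+BA$ has operator norm at most $2H4^{1-l}\|B\|_F$. By Cauchy–Schwarz and (4),
$$4^{l-1}\mathcal L(\bar R_l^2)\ge-2H\|\psi\|_2(m+1)^{-D/2}2^{1-l}.$$
Summing over $l$ in (3) completes the proof. ∎

For $t>0$ and disjoint sets $J,U$ outside $\operatorname{supp}(\beta)$, define the cell
$$P(J,U)=\{\beta+t1_J+t1_A:A\subseteq U\}.$$

**Lemma 3.** *Let $0\le l\le m\le|U|$. Suppose that a node of a branching tree contains $P(J,U)$ and that its subtree has fewer than $\binom ml$ leaves. Then one of these leaves contains a cell $P(J',U')\subseteq P(J,U)$ with $|J'|\le|J|+l$ and $|U'|\ge|U|-m$.*

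*Proof.* Use induction on $m$. The cases $l=0$ and $l=m$ are vacuous. Descend as long as some child contains $P(J,U)$. If a leaf is reached, we are done. Otherwise the current node splits a coordinate $j\in U$, and its children contain $P(J,U\setminus\{j\})$ and $P(J\cup\{j\},U\setminus\{j\})$. By Pascal's identity, either the first subtree has fewer than $\binom{m-1}{l}$ leaves, or the second has fewer than $\binom{m-1}{l-1}$. Apply the induction hypothesis to that subtree. ∎

### 5.1 Proof of Proposition 1

Put $D=\lfloor k^2(\ln p)/(800n)\rfloor$ and $\alpha=p^{1/200}$. Then $D\to\infty$, and for large $n$,
$$D\le k/800,\qquad D\ln p\le n/800,\qquad k/D\le\sqrt n\le p^{0.1},\qquad k\le p^{0.2}.$$
We call a quantity *negligible* if it is $O_P(p^{-C})$ for every fixed $C$. All estimates are uniform in the matrices $V(a)$.

**Step 1: a pseudo-density.** Let $\nu$ be the centered Gaussian law of $(x_1,\dots,x_k)$ with $\operatorname{Cov}(x_i)=I_n$ and $\operatorname{Cov}(x_i,x_j)=-I_n/(k-1)$ for $i\ne j$. Under $\nu$, $\sum_ix_i=0$ almost surely. For $|C|\le2D$, let $f_C$ be the density of $x_C$ under $\nu$ with respect to the standard Gaussian law. Note that $f_C=1$ when $|C|\le1$.

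For $|\theta|\le1/6$, the density of $N(0,1-\theta)$ with respect to $N(0,1)$ has fourth moment
$$(1-\theta)^{-3/2}(1+3\theta)^{-1/2}\le e^{6\theta^2}.$$
Let $j=|C|$. Each of the $n$ independent rows of $x_C$ has covariance $I-\Theta$, where $\|\Theta\|\le1/6$ and $\|\Theta\|_F^2=j(j-1)/(k-1)^2\le4j^2/(3k^2)$. Diagonalizing $\Theta$ gives
$$\|f_C\|_4\le\exp(2nj^2/k^2)\le\alpha^{j}.$$

Define
$$\psi_C=\sum_{C'\subseteq C}(-1)^{|C\setminus C'|}f_{C'},\qquad\psi=\sum_{|C|\le2D}\psi_C .$$
The marginal densities are consistent. Hence the $\psi_C$ are the Hoeffding components of $\psi$, and $E[\psi\mid x_C]=f_C$ for $|C|\le2D$. It follows that
$$E\psi g=E_\nu g\tag{5}$$
whenever $g$ is a sum of square integrable functions of at most $2D$ variables. In particular, $\psi$ satisfies the hypothesis of Lemma 2. Since $\|\psi_C\|_4\le(2\alpha)^{|C|}$, Lemma 1 gives
$$\|\psi\|_4\le(8e\alpha^2k/D)^D\le(22p^{0.11})^D.\tag{6}$$

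For $J\subseteq[k]$ with $|J|\le2$ and fixed $a_J$, put
$$e(a_J)=E_a[\psi(W_a)\mid a_J]-f_J(W_{a_J}).$$
As a function of $W$, this has $N^{|C\setminus J|}$ Hoeffding components for each $C\not\subseteq J$. Each is a copy of $N^{-|C\setminus J|}\psi_C$. By Lemma 1,
$$\|e(a_J)\|_4^2\le\zeta^2:=(1+16\alpha^2)^2\{(1+16\alpha^2/N)^k-1\}=O(\alpha^6k/N).\tag{7}$$
Taking $J=\emptyset$ shows that $\bar\psi:=E_a\psi(W_a)=1+o_P(1)$.

**Step 2: admissible weights.** Let $V'(a)$ be the block diagonal matrix with blocks $V(a)$ and $Y(v(a))$. Restrict these matrices to the span of their ranges, whose dimension satisfies $r'\le r+q+1\le p^{D/500}$.

Choose a probability vector $\omega$ that maximizes $\ln\det V_\omega$, where $V_\omega=\sum_a\omega(a)V'(a)$. The directional derivative toward $V'(a)$ is nonpositive. Therefore $\tilde V(a)=V_\omega^{-1/2}V'(a)V_\omega^{-1/2}$ satisfies
$$\operatorname{tr}\tilde V(a)\le r',\qquad\sum_a\omega(a)\tilde V(a)=I.$$

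Let $\eta=\eta(W)\ge0$ be the negative part of the smallest eigenvalue of $E_a[\psi(W_a)\tilde V(a)]$. When $\eta>0$, let $Q(W)$ be the projection onto the corresponding eigenspace divided by its rank. Otherwise let $Q(W)=0$. Apply Lemma 2 to $\tilde V(a)/r'$ with $m=\lfloor p^{0.45}\rfloor$ and $T=n$, so that $mT\le p^{0.65}<N$. By (6),
$$E\eta\le r'\big\{4(132p^{-0.015})^D+(22p^{0.11})^D4^{-n}\big\}\le r'p^{-D/100}.$$
Thus $\eta$ is negligible. On the event $\bar\psi>0$, the weights
$$\mu(a)=\frac{N^{-k}\psi(W_a)+\eta\,\omega(a)}{\bar\psi+\eta}$$
sum to one and satisfy $\sum_a\mu(a)\tilde V(a)\succeq0$. Hence they are admissible.

**Step 3: the fit at $W$.** Let $F=\|\sum_ix_i\|^2$. This is a sum of functions of at most two variables, and it vanishes under $\nu$. By (5), $\psi F$ is orthogonal to all bounded functions of at most $2D-2$ variables. Consequently
$$\|E_a(\psi F)(W_a)\|_2^2=\sum_CN^{-|C|}\|(\psi F)_C\|_2^2\le N^{1-2D}\|\psi\|_4^2\|F\|_4^2 .$$
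The right side is negligible by (6) and $\|F\|_4=O(nk)$. Also, $\sum_a\omega(a)F(W_a)$ has mean $nk$, so its product with $\eta$ is negligible. Hence $|Wv|_\mu$ is negligible. Since $E\|W\bar v\|^2=nk/N\to0$, with probability tending to one we have
$$|W(v-\bar v)|_\mu\le1.\tag{8}$$

**Step 4: the operator norm.** Let $\kappa=f_{\{1,2\}}-1$. Then $\|\kappa\|_4\le2\alpha^2$, and by (G3) the integral operator with kernel $\kappa$ has norm $1/(k-1)$. Write
$$E_a[\psi(W_a)v(a)v(a)^\top]=I/N+(O+\Gamma)/N^2+\mathcal E .$$
Here $O$ and $\Gamma$ vanish on the diagonal blocks, and elsewhere have entries $1$ and $\kappa(w_{i,j},w_{i',j'})$, respectively. The matrix $\mathcal E$ has entries $e(a_i)/N$ on the diagonal and $e(a_i,a_{i'})/N^2$ in the off-diagonal blocks. Its other entries are zero. By (7),
$$E\|N\mathcal E_{\rm diag}\|^4\le kN\zeta^4=O(\alpha^{12}k^3/N),\qquad E\|N\mathcal E_{\rm off}\|_F^2\le k^2\zeta^2=O(\alpha^6k^3/N).$$
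Both tend to zero, because $\alpha^{12}k^3\le p^{0.66}$. Thus $\|\mathcal E\|=o_P(1/N)$.

To bound $\Gamma$, assign each block to one of two classes by a fair coin. Let $\Gamma'$ retain the entries with row in the first class and column in the second. Then $\Gamma$ is four times the average of $\Gamma'$ over the coins.

Fix the coins. The nonzero part of $\Gamma'$ is $(\kappa(w_l,w'_{l'}))$ for two independent Gaussian samples of sizes $q_1,q_2\le q$. Given the first sample, its columns are independent. Their common second moment matrix $S$ is the Gram matrix of the functions $\kappa(w_l,\cdot)$. Computing variances in Frobenius norm gives
$$E\|\Gamma'\Gamma'^\top-q_2S\|_F\le q^{3/2}\|\kappa\|_4^2.$$
Next, $\|S\|$ equals the norm of the operator $\sum_l\kappa(w_l,\cdot)\otimes\kappa(w_l,\cdot)$. The mean of this operator has norm $q_1/(k-1)^2$, and its expected Hilbert–Schmidt distance from the mean is at most $q^{1/2}\|\kappa\|_4^2$. Therefore
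$$E\|\Gamma'\|^2\le\frac{q^2}{(k-1)^2}+8\alpha^4q^{3/2}=(1+o(1))N^2.$$
It follows that $E\|\Gamma\|\le5N$, so $\|\Gamma\|\le20N$ with probability at least $3/4$.

Let $\Pi$ be the orthogonal projection that centers each block. Then $v-\bar v=\Pi v$ and $\Pi O\Pi=0$. The term $\eta\omega$ in $\mu$ contributes at most $\eta k$ to the operator norm before normalization. Hence, with probability at least $3/4-o(1)$,
$$0\preceq\sum_a\mu(a)(v(a)-\bar v)(v(a)-\bar v)^\top\preceq\frac{22}{N}I.\tag{9}$$

**Step 5: perturbation.** Let $\mathcal G$ be the set of matrices $W$ for which some admissible weights satisfy (8) and (9). Its Gaussian measure is at least $1/2$. Let $d$ be the Frobenius distance to $\mathcal G$. Part (i) follows from (G1). For any $G$ and any $W\in\mathcal G$, the weights belonging to $W$ satisfy
$$|G(v-\bar v)|_\mu\le1+\sqrt{22/N}\,\|G-W\|_F .$$
Squaring, and taking $W$ nearly closest to $G$, proves (ii). ∎

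### 5.2 Proof of Theorem 1

Put $p_0=\lfloor pe^{-h}\rfloor\ge\lfloor p^{0.9}\rfloor$, $C_1=24u_0/\delta$ and $c_1=\delta/(256u_0)$. Note that $nN/p_0\to0$, so $q\le p_0/2$ for large $n$.

**Step 1: a pool of columns.** Let $e=\varepsilon/\|\varepsilon\|$ and $\xi=Z^\top e\sim N(0,\Sigma)$. Let $\xi'$ be an independent copy of $\xi$, and put $Z'=Z+e(\xi'-\xi)^\top$. Conditionally on $(\varepsilon,\xi)$, the matrix $Z'$ has independent $N(0,\Sigma)$ rows.

Count the indices $j\notin\operatorname{supp}(\beta)$ with $\sqrt h\le\xi_j\le\sqrt h+1$. Since $h\ge16$, this count has mean at least $2pe^{-h}$. We have $\sum_{i,j}\Sigma_{ij}^l\le u_0p$ for every $l\ge1$. By (G3), the variance of the count is therefore at most $u_0$ times its mean. With probability tending to one there are at least $p_0$ such indices. Let $U_0$ consist of the first $p_0$ of them, and define
$$\tilde X=X_{U_0}-\sqrt h\,e1^\top,\qquad\Delta=\tilde X-Z'_{U_0}.$$

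Column $j$ of $\Delta$ is $(x_j-z_j)+(\xi_j-\sqrt h-\xi_j')e$. Given $(\varepsilon,\xi)$, we have $\|z_j\|^2\sim\xi_j^2+\chi^2_{n-1}$, and $\xi_j^4\le n$ for $j\in U_0$. Hence
$$E\|x_j-z_j\|^2\le E(\|z_j\|^2-n)^2/n\le3,$$
and $E\|\Delta\|_F^2\le10p_0$. By (G2), $E\|Z'_{U_0}\|^2\le2u_0p_0$. Markov's inequality shows that, with probability at least $1-\delta/2$,
$$\|\Delta\|_F^2\le C_1p_0,\qquad\|\tilde X\|^2\le2C_1p_0.\tag{10}$$

By (G2) and union bounds, with probability tending to one,
$$\frac n2\le\|z_j\|^2\le2n\ \ \text{for all }j,\qquad\max_{|J|\le k}\|X_J\|^2\le32u_0n,\qquad\|\varepsilon-\sigma\sqrt n\,e\|^2\le\sigma^2\sqrt n.\tag{11}$$
For the middle bound, take $x=2\sqrt n$ in (G2) and use $p^k\le e^n$.

**Step 2: a bound for all rules and cells.** Condition on $(\varepsilon,\xi)$. Fix a rule $\mathsf K\in\mathcal K$ and disjoint sets $J,U\subseteq U_0$ with $|J|\le k$ and $|U|\ge p_0/2$. For an injection $\tau:[k]\times[N]\to U$, put
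$$b_\tau(a)=\beta+t1_J+t1_{\{\tau(i,a_i):\,i\le k\}}\in P(J,U).$$
In the representation of $\mathsf K(P(J,U))$, choose feasible matrices $V_\tau(a)$ that project to $(Y(b_\tau(a)),\|\rho(b_\tau(a);\lambda)\|_1)$. Let $d_\tau$ be the function supplied by Proposition 1.

For a matrix $G$ with columns indexed by $U_0$, let $G_\tau$ be the $n\times q$ submatrix selected by $\tau$. With $\tau$ uniformly distributed, define
$$\Phi(G)=\{E_\tau d_\tau(G_\tau)^2\}^{1/2}.$$
Each column is selected with probability at most $2q/p_0$. Hence $\Phi$ is $\sqrt{2q/p_0}$-Lipschitz in Frobenius norm.

Write $Z'_\tau=W\Sigma_\tau^{1/2}$, where $\Sigma_\tau$ is the principal submatrix selected by $\tau$. We have $\|\Sigma_\tau^{1/2}-I\|_F\le\|\Sigma_\tau-I\|_F$ and
$$E_\tau\|\Sigma_\tau-I\|_F^2\le(q/|U|)^2u_0|U|\le2u_0q^2/p_0.$$
Proposition 1(i) now gives $E\Phi(Z'_{U_0})^2\le4+4u_0nq^2/p_0$.

Apply (G1) with $x=\ln|\mathcal K|+2p_0$, and take a union bound over the at most $|\mathcal K|3^{p_0}$ triples $(\mathsf K,J,U)$. With probability tending to one, on the event (10), all triples satisfy
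$$\Phi(\tilde X)^2\le3\{4+4u_0nq^2/p_0+4u_0qx/p_0+2C_1q\}.$$
By (2), $x/p_0\le2chk+2$. Since $q=kN$ and $nN/p_0\to0$, we obtain
$$\Phi(\tilde X)^2/N\le24u_0chk^2+o(k^2).\tag{12}$$

The vector $\tilde X_\tau\bar v$ is $k$ times the mean of $q$ columns sampled from $U$ without replacement. By (10) and $\|\tilde X\|_F^2\le n\|\tilde X\|^2$,
$$E_\tau\|\tilde X_\tau\bar v\|^2\le k^2\Big\{\frac{\|\tilde X\|^2}{|U|}+\frac{\|\tilde X\|_F^2}{q|U|}\Big\}\le5C_1k^2.\tag{13}$$

All of these events hold together with probability at least $1-\delta$ for large $n$. The remaining argument is deterministic.

**Step 3: a leaf with a small value.** Consider any certificate with at most $M$ leaves, and put $l=\lfloor c_1hk^2/n\rfloor$. Then $1\le l\le k$, and (2) gives
$$M<p^{l/2}\le\binom{\lfloor p_0/2\rfloor}{l}.$$
By Lemma 3, applied to $P(\emptyset,U_0)$, some leaf contains a cell $P(J,U)$ with $|J|\le l$ and $|U|\ge p_0/2$. Let $\mathsf K$ be the rule used at this leaf. By (12), (13) and Proposition 1(ii), there are an injection $\tau$ and admissible weights $\mu$ for $V_\tau$ such that
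$$\|\tilde X_\tau\bar v\|^2+|\tilde X_\tau(v-\bar v)|_\mu^2\le5C_1k^2+1056u_0chk^2+o(k^2).\tag{14}$$

The matrix $\sum_a\mu(a)V_\tau(a)$ is positive semidefinite. It lies in the affine space defining $\mathsf K(P(J,U))$, because the weights sum to one. Its image $(Y,u)$ therefore lies in $\mathsf K(P(J,U))$, and by monotonicity in the relaxation of the leaf.

We have $Y=\sum_a\mu(a)Y(b_\tau(a))\succeq0$, since $b_\tau(a)$ is affine in $v(a)$. All the vectors $b_\tau(a)$ have the same penalty, so
$$u=\|\rho(\beta;\lambda)\|_1+(|J|+k)\rho(t;\lambda).$$
Finally, $tk\sqrt h=\sigma\sqrt n$, and hence
$$y-Xb_\tau(a)=(\varepsilon-\sigma\sqrt n\,e)-tX1_J-t\tilde X_\tau\bar v-t\tilde X_\tau(v(a)-\bar v).$$
Use the triangle inequality for $|\cdot|_\mu$, together with (11), (14) and $t^2=\sigma^2n/(hk^2)$. This gives
$$\ell(Y)=\frac{|y-Xb_\tau|_\mu^2}{2n}\le2\sigma^2\{32u_0c_1+5C_1/h+1056u_0c+o(1)\}.$$
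Each of the first three terms in braces is at most $\delta/8$. Thus $\ell(Y)\le\delta\sigma^2$ for large $n$. ∎

### 5.3 Proof of Theorem 2 and Corollary 1

Apply Theorem 1 with $\delta/2$ in place of $\delta$ and with $k=\lceil\theta n/\ln p\rceil$, where $\theta\in(0,1/2)$ is a constant. For large $n$, we have $\sqrt n\le k\le n/\ln p$.

In case (i), take $h=(\ln p)/10$. Then $t\le4\lambda/\theta$, and
$$2k\rho(t;\lambda)\le4A_0^2\sigma^2\,\theta\rho_1(4/\theta).$$
In case (ii), take $h=h_0$. Then $2k\rho(t;\lambda)\le4A_0^2\sigma^2\theta\sup\rho_1$. In both cases the right side is at most $\delta\sigma^2/2$ when $\theta$ is small. With $\theta$ fixed, the stated budgets imply (2) for small $c'$. This proves Theorem 2.

In Corollary 1, $\|\rho(\beta;\lambda)\|_1=o(\sigma^2)$, and case (ii) applies for every fixed $\delta$. Hence $\ell(Y)=o_P(\sigma^2)$. Since $Y\succeq Y(\bar b)$, we get $\|y-X\bar b\|^2=o_P(n\sigma^2)$. The conclusion follows from $X(\bar b-\beta)=\varepsilon-(y-X\bar b)$. ∎

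### 5.4 Proof of Theorem 3

Let $R(b)=\sum_j\min(\lambda|b_j|,\lambda^2)/2$, so that $R(b)\le\|\rho(b;\lambda)\|_1$. We first show that, with probability tending to one,
$$R(b)\le c_0\sigma^2\quad\Longrightarrow\quad\frac{\|y-Xb\|^2}{2n}\ge c_0(\sigma^2+\|b-\beta\|^2).\tag{15}$$

Put $m=\lfloor n/(100\ln p)\rfloor$. By (G2) with $x=\sqrt n/4$ and a union bound, every set of $m$ columns of $(\varepsilon/\sigma,Z)$ has smallest singular value at least $\sqrt{n/(4u_0)}$. Since $\|z_j\|^2\le2n$ and $s+1\le m/2$, this gives
$$\frac{\|y-Xb\|^2}{2n}\ge\frac{\sigma^2+\|b-\beta\|^2}{16u_0}\qquad\text{whenever }\|b\|_0\le m/2 .$$

For general $b$ with $R(b)\le c_0\sigma^2$, we use Maurey's random rounding. Independently replace each entry with $|b_j|<\lambda$ by $\lambda\operatorname{sgn}(b_j)$ with probability $|b_j|/\lambda$, and by zero otherwise. The resulting vector $b'$ satisfies
$$Eb'=b,\qquad E\|b'\|_0=2R(b)/\lambda^2,\qquad E\|b'-b\|^2\le2R(b).$$
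By Markov's inequality, $\|b'\|_0\le m/2$ and $\|b'-b\|^2\le\sigma^2/2$ hold together with probability at least $1/2$. In that event, $\sigma^2+\|b'-\beta\|^2\ge(\sigma^2+\|b-\beta\|^2)/2$. Since $\|x_j\|^2=n$,
$$\frac{\|y-Xb\|^2}{2n}=\frac{E\|y-Xb'\|^2}{2n}-\frac{E\|b'-b\|^2}2\ge\frac{\sigma^2+\|b-\beta\|^2}{64u_0}-c_0\sigma^2 .$$
This proves (15). In particular, for all $b$,
$$L_\lambda(b)\ge\|y-Xb\|^2/(2n)+R(b)\ge c_0\sigma^2.\tag{16}$$

**(a)** For a cell $P$, let $A=\{j:P_j\cap(-\lambda,\lambda)=\emptyset\}$ and $A'=\{j:P_j\subseteq(-\lambda,\lambda)\}$. The constraints $Y_{00}=1$ and
$$Y\succeq0,\qquad u\ge\frac{\lambda^2}2|A|\,Y_{00}+\frac\lambda2\sum_{j\in A'}|Y_{0j}|\tag{17}$$
define a bounding rule of size $O(p)$. Branch successively on whether $|b_j|\ge\lambda$. Stop when $|A|=l:=\lceil2c_0\sigma^2/\lambda^2\rceil$ or when all coordinates are decided. There are at most $(p+1)^l\le e^n$ leaves.

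At a leaf with $|A|=l$, we have $u\ge c_0\sigma^2$. At any other leaf, $\bar b=(Y_{0j})_{j\ge1}$ satisfies $u\ge R(\bar b)$ and $Y\succeq Y(\bar b)$. By (16), the value is again at least $c_0\sigma^2$.

**(b)** Take the sum of the cones (17) over all leaves in (a), and impose $Y_{00}=1$ on the sum. This is the usual disjunctive formulation of a union. It is valid for $\mathbb R^p$ and has size $O(pe^n)\le e^{2n}$. Each summand satisfies $\ell(Y)+u\ge c_0\sigma^2Y_{00}$, so the value is at least $c_0\sigma^2$.

**(c)** Let $G=(\varepsilon/\sigma,X)$, whose entries are at most $2\sqrt n$ in absolute value with probability tending to one. Round them to multiples of $1/p$ to obtain $\hat G$. Then $\|G-\hat G\|^2\le n/p$, and $\hat G$ takes at most $\exp(2np\ln p)$ values.

Let $T$ be the fixed matrix that maps $(1,b)$ to $(\sigma,\beta-b)$, and write $\Omega=TYT^\top$. Then $2n\,\ell(Y)=\operatorname{tr}(G\Omega G^\top)$. Consider the linear constraint
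$$\operatorname{tr}(\hat G\Omega\hat G^\top)\ge(c_0n/2)\operatorname{tr}\Omega.\tag{18}$$
We have $\|\hat Gw\|^2\ge\|Gw\|^2/2-(n/p)\|w\|^2$ for all $w$. By (15), the constraint (18) therefore holds at $Y(b)$ whenever $R(b)\le c_0\sigma^2$. The same inequality with $G$ and $\hat G$ exchanged shows that (18) and $Y\succeq0$ imply $\ell(Y)\ge c_0\sigma^2Y_{00}/10$.

Now let $K_{\hat G}$ consist of the pairs $(Y'+Y'',u)$ such that
$$Y',Y''\succeq0,\qquad Y'_{00}+Y''_{00}=1,\qquad Y'\text{ satisfies (18)},\qquad u\ge c_0\sigma^2Y''_{00}.$$
On the event (15), this relaxation is valid for $\mathbb R^p$ and has value at least $c_0\sigma^2/10$. By Remark 1, the relaxations $K_{\hat G}$ for all possible $\hat G$ form the required library. ∎
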